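# Regret Bounds without Mixing: Nonlinear Bandits Whose Models Langevin Dynamics Can Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for bandit algorithms built on Markov chain Monte Carlo usually need two hypotheses: the chain mixes, and the model is easy to explore, for instance because it is linear or has few actions. We show that one hypothesis about optimization can replace both.

Consider a well-specified, smooth, $L$-Lipschitz reward model with $d$ parameters and Gaussian noise. Suppose that, for every true parameter in a suitable ball and every way of collecting data, the Langevin diffusion with high probability brings the training loss within $\tilde O(d)$ of its minimum on a time scale $\tau$, measured by a Dirichlet eigenvalue. The posteriors may still mix exponentially slowly. We prove that this bounds the eluder dimension of the model, and that the inflated spread of independent Langevin Monte Carlo runs is a valid frequentist error bar.

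The resulting algorithm has regret $\tilde O(d^{5/2}(\tau L^2)^{1/4}T^{3/4})$ for arbitrary action sets and adaptive contexts. It uses polynomially many data evaluations, and polynomially many maximizations over actions of a linear combination of two models. The dependence on $\tau L^2$ and $T$ is optimal up to logarithms. If the hypothesis holds for the Gauss–Newton preconditioned diffusion, the same algorithm has regret $\tilde O(d^{7/2}\sqrt{\tau T})$. Both bounds extend to episodic nonlinear control with a planning oracle. We do not claim that the powers of $d$ are optimal.

## 1 Introduction

In a contextual bandit, an agent repeatedly observes a context, chooses an action, and sees the reward of that action only. Posterior sampling explores by acting on a randomly drawn model. For nonlinear models the draw must be approximated, typically by Langevin Monte Carlo (LMC), that is, by noisy gradient descent on the training loss.

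Huix, Zhang and Durmus (2023) analyse this approach for the Feel-Good Thompson sampling of Zhang (2021). For Lipschitz models with $K$ actions, they bound the regret by $\tilde O(\sqrt{dKT})$ plus a multiple of the sampler's total variation errors. Their end-to-end theorem gives regret $\tilde O(d\sqrt T)$ with polynomial data complexity. It assumes a linear model, at most $d$ actions, and strongly log-concave posteriors with bounded condition number. They leave generalized linear models and reinforcement learning open.

Two obstacles stand in the way of a general theory. Nonlinear posteriors can be multimodal, so total variation errors need not be small. And with many actions, a nonlinear model can hide a good action that no posterior sample points to.

We show that neither obstacle matters when Langevin dynamics can always *fit* the data. Suppose the chain is confident and wrong about some action. Imagine adding observations of that action. Their likelihood is almost constant on the region the chain occupies, so the chain stays there, although its training loss is now large. Overconfidence therefore produces a data set on which training stalls. If training never stalls, the chain cannot be overconfident.

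**Organization of the paper and contributions.** Section 2 describes the algorithm. Section 3 proves the following for smooth, well-specified models with Gaussian noise.

- We introduce a fitting hypothesis, H 3, which ranges over all ways of collecting data. Under it, LMC gives valid error bars at any given input, whether or not it has mixed (Theorem 3).
- H 3 bounds the eluder dimension, at the scales that $T$ observations can resolve (Theorem 4). A computational hypothesis thus implies a statistical one.
- Under H 3, we obtain regret bounds with no dependence on the number of actions (Theorem 5), and an extension to control (Corollary 6). Both have polynomial data complexity, given an oracle for maximization or planning.
- H 3 follows from a Poincaré inequality for the posteriors. It also holds for generalized linear models with slopes bounded below, and for a model with exponentially slow mixing (Proposition 7).
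- For the ordinary Langevin diffusion, the exponent $3/4$ cannot be improved by any algorithm (Theorem 8).

For linear models our dependence on $d$ is worse than the known one. The contribution is to remove the structural and mixing assumptions.

**Notation.** $C$ and $c$ are positive absolute constants that may change from line to line. We write $\|v\|_M^2=v^\top Mv$. The space $H^1(\mu)$ consists of the weakly differentiable $u$ with $u,\nabla u\in L^2(\mu)$. If $\rho=\mathrm d\nu/\mathrm d\mu$, the relative Fisher information is $\mathrm{FI}(\nu|\mu)=4\int\|\nabla\sqrt\rho\|^2\mathrm d\mu$. We take $T\ge16$, and assume that maxima over actions are attained by measurable selections.

## 2 Contextual bandits and Langevin ensembles

**Contextual bandit process.** In round $t\le T$:

- the environment chooses a context $x_t$, possibly depending on the past;
- the agent chooses $a_t$ in a set $\mathcal A(x_t)$, which may be infinite;
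- the agent observes a reward $r_t$ with mean $f(x_t,a_t)$.

We call $z=(x,a)$ an *input*, and write $z_t=(x_t,a_t)$. The cumulative regret is
$$\mathrm{CREG}=\mathbb E\sum_{t\le T}\Big[\max_{a\in\mathcal A(x_t)}f(x_t,a)-f(z_t)\Big].$$

The agent has a model $g(\theta,z)$ with $\theta\in\mathbb R^d$. As in Huix et al. (2023), its *data complexity* is the number of evaluations of $g$ and $\nabla g$. Fix $\eta\in(0,1/4]$. A data set $S$ defines a training loss and a posterior,
$$U_S(\theta)=\eta\sum_{(z,r)\in S}(g(\theta,z)-r)^2+\tfrac12\|\theta\|^2,\qquad \mu_S\propto e^{-U_S}.$$
We put $\bar U_S=U_S-\min U_S$.

**Langevin Monte Carlo.** Start from $\vartheta_0\sim\mathrm N(0,I)$ and iterate
$$\vartheta_{k+1}=\vartheta_k-\gamma\nabla U_S(\vartheta_k)+\sqrt{2\gamma}\,Z_k$$
with independent standard Gaussian vectors $Z_k$. Stop after a number of steps uniform on $\{0,\dots,N-1\}$, then take one more step whose size is uniform on $[0,\gamma]$. Let $\nu_S$ be the law of the output.

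An *ensemble* consists of $J$ independent outputs $\theta_1,\dots,\theta_J$. It defines
$$\overline g(z)=\max_jg(\theta_j,z),\qquad \underline g(z)=\min_jg(\theta_j,z),\qquad W(z)=\overline g(z)-\underline g(z).$$

> **Algorithm 1 (Langevin ensemble).** Start with $S=\emptyset$. For $t=1,\dots,T$:
> 1. receive $x_t$ and draw a fresh ensemble from $\nu_S$;
> 2. play $a_t\in\arg\max_{a\in\mathcal A(x_t)}\{\overline g(x_t,a)+\beta W(x_t,a)\}$;
> 3. add $(z_t,r_t)$ to $S$.

Step 2 amounts to maximizing $(1+\beta)g(\theta_i,x_t,\cdot)-\beta g(\theta_j,x_t,\cdot)$ for each pair $(i,j)$. With $K$ actions it takes $JK$ evaluations. No Feel-Good term is used.

**Related Works.** Mazumdar et al. (2020), Xu et al. (2022) and Huix et al. (2023) analyse Langevin-based bandit algorithms through linearity or log-concavity. Closest in aim are Jorge, Dimitrakakis and Basu (2025), who bound the Bayesian regret of Langevin posterior sampling under log-Sobolev inequalities. Our bounds are frequentist and need no global functional inequality.

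Other work on general models assumes some of the properties that we derive. Russo and Van Roy (2013) and Osband and Van Roy (2014) assume a bounded eluder dimension, and we use their counting argument. Curi, Berkenkamp and Krause (2020) assume calibrated error bars. Foster and Rakhlin (2020) assume an online regression oracle.

Several tools are borrowed. Zhang, Liang and Charikar (2017) replace mixing times by hitting times. Balasubramanian et al. (2022) bound the Fisher information of LMC without convexity. Liu et al. (2024) show that such locally stationary laws can solve inference problems. Algorithm 1 combines ensembles (Lu and Van Roy 2017) with inflation (Agrawal and Goyal 2013). In a similar spirit to Theorem 4, Karchmer and Malach (2025) show that distribution-free learning by gradient descent forces structure on a class, in their case approximation by random features.

## 3 Main results

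### 3.1 Analysis of the Langevin ensemble

**H 1.** *(Well-specified model) We have $f=g(\theta_*,\cdot)$ with $\|\theta_*\|\le1$, and $r_t=f(z_t)+\xi_t$, where $\xi_t\sim\mathrm N(0,1)$ is independent of $z_t$ and the past.*

**H 2.** *(Regularity) Each $g(\cdot,z)$ is $C^2$, and for some $L,L'\ge1$,*
$$|g(\theta,z)|\le1\vee\|\theta\|,\qquad\|\nabla g\|\le L,\qquad(1+|g|)\|\nabla^2g\|\le L'.$$

Let $D=C_0d\log(dTLL')$, where $C_0$ is a sufficiently large absolute constant. The Gauss–Newton matrix of $S$ is
$$\mathsf G_S(\theta)=I+\sum_{(z,r)\in S}\nabla g(\theta,z)\nabla g(\theta,z)^\top.$$

**Definition 1.** *(Fitting time) For $\alpha\in\{0,1\}$, let $\tau_\alpha(S,M)$ be the least $\tau$ such that*
$$\int u^2\,\mathrm d\mu_S\le\tau\int\|\nabla u\|^2_{\mathsf G_S^{-\alpha}}\,\mathrm d\mu_S\tag{1}$$
*for every $u\in H^1(\mu_S)$ that vanishes almost everywhere on $\{\bar U_S\le M\}$.*

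For $\alpha=0$, (1) says in variational form that the Langevin diffusion reaches $\{\bar U_S\le M\}$ at exponential rate $1/\tau$. For $\alpha=1$, it says the same of the preconditioned diffusion, and it is stronger because $\mathsf G_S\succeq I$. Neither version requires travel between different near-minimizers.

A *design* is any randomized rule that chooses inputs one at a time from past observations, and stops after at most $2T$ of them. Under $\mathbb P_{\theta^\circ}$, the reward at $z$ is $g(\theta^\circ,z)$ plus independent standard Gaussian noise. The rule may depend on $\theta^\circ$. Write $D^\circ=D+\|\theta^\circ\|^2$.

**H 3($\alpha$).** *(Langevin dynamics fits the data) There are $A,\tau\ge1$ such that, for every $\theta^\circ$ in $\Theta=\{\theta:\|\theta\|^2\le32AD\}$ and every design, the resulting data set satisfies*
$$\mathbb P_{\theta^\circ}\big(\tau_\alpha(S,AD^\circ)\le\tau\big)\ge1-1/T.$$

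Define
$$B=\frac{100A^2D}\eta,\qquad\epsilon_T=\sqrt{\frac{5B}T},\qquad\Gamma(\epsilon)=\begin{cases}10^5B^2\tau L^2/\epsilon^2&\text{if }\alpha=0,\\10^5B\tau&\text{if }\alpha=1.\end{cases}$$
When $A$ and $1/\eta$ are at most polylogarithmic, $B=\tilde O(d)$. This is the case quoted in the abstract.

The parameters of the algorithm are
$$\beta=50B,\quad J=\lceil10^5L^2T^2\log T\rceil,\quad\gamma=\frac{\delta}{16d\Lambda^2},\quad N=\Big\lceil\frac{4dT^3}{\gamma\delta}\Big\rceil,\tag{2}$$
where $\delta=1/(JT^2)$ and $\Lambda=T^2(L^2+L')$. They do not depend on $\tau$ or $\alpha$.

Given $S$ and $\theta^\circ$, put
$$R(\theta)=\eta\sum_{(z,r)\in S}(g(\theta,z)-g(\theta^\circ,z))^2+\tfrac12\|\theta\|^2.$$
Call $S$ *regular* if
$$\tfrac12(R-D^\circ)\le\bar U_S\le\tfrac32R+D\quad\text{on }\mathbb R^d,\tag{3}$$
and *good* if in addition $\tau_\alpha(S,AD^\circ)\le\tau$. By Lemma 10 and H 3, every design produces a good data set with probability at least $1-2/T$.

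The next lemma is the core of the paper. It says that a locally stationary law cannot concentrate on a wrong prediction.

**Lemma 2.** *Assume H 2 and H 3($\alpha$), and let $\theta^\circ\in\Theta$. Let a design produce a set $S$ of at most $T$ observations, and then name an input $z$, a number $m$ and a probability measure $\nu$. Put $\Delta=|m-g(\theta^\circ,z)|$. With $\mathbb P_{\theta^\circ}$-probability at least $1-4/T$, the following implication holds: if $\epsilon_T\le\Delta\le\sqrt B$ and $\mathrm{FI}(\nu|\mu_S)\le1/(2\tau)$, then*
$$\nu\big(|g(\cdot,z)-m|>\Delta/\beta\big)\ge1/\Gamma(\Delta).$$

*Proof.* (A) **An imaginary continuation.** Let $F$ be the event that the implication fails. On $F$, extend the design by
$$n=\lceil4B/\Delta^2\rceil\le5B/\Delta^2\le T$$
observations at $z$. Off $F$, stop. Let $S'$ be the final data set and $y$ the average of the new rewards. Given $F$, Chebyshev's inequality shows that $|y-g(\theta^\circ,z)|\le\Delta$ with probability at least $1/2$.

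We show that $S'$ cannot be good in that case. This gives $\mathbb P(F)/2\le2/T$, as required. Suppose, then, that $S'$ is good.

(B) **A slab with large loss and flat likelihood.** Write $X=g(\cdot,z)$ and $q=\Delta/\beta$, and consider the slab $\{|X-m|\le2q\}$. On it $|X-g(\theta^\circ,z)|\ge\Delta/2$. Hence the function $R$ of $S'$ is at least $\eta n\Delta^2/4\ge100A^2D$. Since $D^\circ\le33AD$, (3) gives $\bar U_{S'}>AD^\circ$ on the slab.

The density $\mathrm d\mu_{S'}/\mathrm d\mu_S$ is proportional to $\exp(-\eta n(X-y)^2)$. On the slab $|X-y|\le3\Delta$, so the logarithm of this density varies by at most
$$6\eta n\Delta\cdot4q\le0.6<\log2.$$

(C) **The test function.** Take a $C^1$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[m-q,m+q]$, vanishes outside $[m-2q,m+2q]$, and satisfies $|\psi'|\le2/q$. Let $\rho=\mathrm d\nu/\mathrm d\mu_S$ and $u=\psi(X)\sqrt\rho$.

By (B), inequality (1) for $S'$ applies to $u$, and replacing $\mu_{S'}$ by $\mu_S$ costs a factor of at most $2$. Put $p=\nu(|X-m|>q)$ and $v=\sup\|\nabla X\|^2_{\mathsf G_{S'}^{-\alpha}}$. Then
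$$1-p\le\int u^2\mathrm d\mu_S\le2\tau\int\big(2v\psi'(X)^2\rho+2\|\nabla\sqrt\rho\|^2\big)\mathrm d\mu_S\le\frac{16\tau v}{q^2}\,p+\frac12.$$
Thus $1/p\le2+32\tau v/q^2$.

If $\alpha=0$, then $v\le L^2$. If $\alpha=1$, then $\mathsf G_{S'}\succeq I+n\nabla X\nabla X^\top$ gives $v\le1/n\le\Delta^2/(4B)$. In both cases $1/p\le\Gamma(\Delta)$, which contradicts $F$. ∎

**Theorem 3.** *(Error bars) Assume H 1, H 2, H 3($\alpha$) and $B\tau\le T$. Let a design produce a set $S$ of at most $T$ observations and then name an input $z$. Draw an ensemble from $\nu_S$. With probability at least $1-11/T$:*

*(i) every $\theta_j$ lies in $\Theta$ and satisfies $\sum_{(z',r)\in S}(g(\theta_j,z')-f(z'))^2\le B$;*

*(ii) $\underline g(z)-\beta W(z)-\epsilon_T\le f(z)\le\overline g(z)+\beta W(z)+\epsilon_T$.*

*Proof.* Take $\theta^\circ=\theta_*$.

(A) **Localization.** Outside an event of probability $3/T$, the set $S$ is good and all its rewards are at most $T$ in absolute value. Lemmas 11 and 12 then give
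$$\mathrm{FI}(\nu_S|\mu_S)\le\delta\le1/(2\tau),\qquad\nu_S(R>16AD)\le2/(JT).$$
Outside a further event of probability $2/T$, every member has $R\le16AD$. This implies (i).

(B) **Spread.** Let $m$ be a median of $g(\cdot,z)$ under $\nu_S$, and let $\Delta=|m-f(z)|$. Since $\nu_S(\Theta)>1/2$, H 2 gives $\Delta\le1+\sqrt{32AD}\le\sqrt B$. Except with probability $2^{1-J}\le1/T$, we have $\underline g(z)\le m\le\overline g(z)$. If $\Delta<\epsilon_T$, this proves (ii).

Otherwise apply Lemma 2, which fails with probability at most $4/T$. The condition $B\tau\le T$ gives $J\ge\Gamma(\Delta)\log T$. So, except with probability $1/T$, some member satisfies $|g(\theta_j,z)-m|>\Delta/\beta$. Then $\beta W(z)\ge\Delta$, and (ii) follows. ∎

We must also show that the error bars shrink. The usual entropy argument applies to exact posteriors, and $\nu_S$ may be far from $\mu_S$. We therefore use exact posteriors only inside a proof, to obtain a property of the model itself.

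Fix $\theta_0\in\Theta$ and write $h_\theta=g(\theta,\cdot)-g(\theta_0,\cdot)$. A sequence $z_1,\dots,z_\ell$ is *$\epsilon$-independent at $\theta_0$* if there are $\theta_1,\dots,\theta_\ell\in\Theta$ with
$$|h_{\theta_i}(z_i)|>\epsilon,\qquad\sum_{j<i}h_{\theta_i}(z_j)^2\le\epsilon^2.$$
The maximal length of such a sequence is the eluder dimension at scale $\epsilon$, in the centred form of Foster et al. (2021).

**Theorem 4.** *(Eluder dimension) Assume H 2 and H 3($\alpha$), and let $\theta_0\in\Theta$ and $\epsilon\in(0,1]$. Every sequence that is $\epsilon$-independent at $\theta_0$ and has length $\ell\le\epsilon^2T$ satisfies*
$$\ell\le\mathsf e(\epsilon):=\begin{cases}CB^5\tau L^2/\epsilon^2&\text{if }\alpha=0,\\CB^4\tau&\text{if }\alpha=1.\end{cases}$$
*In particular, the eluder dimension at scale $\epsilon$ is at most $\mathsf e(\epsilon)$ whenever $\mathsf e(\epsilon)+1\le\epsilon^2T$.*

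*Proof.* If $\epsilon<\epsilon_T$, then $\ell\le5B$. So assume $\epsilon\ge\epsilon_T$. Observe each $z_i$ in turn, $k=\lfloor\epsilon^{-2}\rfloor$ times. This uses at most $T$ observations. Let $S_i$ be the data collected before block $i$.

(A) **The posterior is spread at each new input.** Apply Lemma 2 with $\theta^\circ=\theta_i$, $z=z_i$, $m=g(\theta_0,z_i)$ and $\nu=\mu_{S_i}$. Here $\epsilon<\Delta\le2\sqrt{32AD}\le\sqrt B$. Hence the event
$$E_i=\big\{\mu_{S_i}(\theta:|h_\theta(z_i)|>\epsilon/\beta)\ge1/\Gamma(\epsilon)\big\}$$
has $\mathbb P_{\theta_i}$-probability at least $3/4$.

The laws of $S_i$ under $\theta_i$ and $\theta_0$ have Kullback–Leibler divergence $\frac k2\sum_{j<i}h_{\theta_i}(z_j)^2\le\frac12$. By Pinsker's inequality, $\mathbb P_{\theta_0}(E_i)\ge1/4$.

(B) **Spread costs free energy.** Work under $\mathbb P_{\theta_0}$, with $p_0=\mathrm N(0,I)$. Following Zhang (2021), define
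$$\Phi_i=-\log\int\exp\Big(-\eta\sum_{S_i}\big[h_\theta(z)^2-2\xi h_\theta(z)\big]\Big)\mathrm dp_0(\theta),$$
where $\xi$ is the noise of the observation at $z$. Then $\Phi_1=0$. Use $-\log x\ge1-x$, integrate over the noise of block $i$, and recall that $\eta\le1/4$. This gives
$$\mathbb E[\Phi_{i+1}-\Phi_i]\ge\mathbb E\int\big(1-e^{-\eta kh_\theta(z_i)^2/2}\big)\mathrm d\mu_{S_i}\ge\frac{\eta}{32\beta^2\Gamma(\epsilon)}.$$
The last step uses (A), $k\epsilon^2\ge1/2$, and $1-e^{-x}\ge x/2$ on $[0,1]$.

(C) **The total is bounded.** Let $\pi=\mathrm N(\theta_0,I/(TL^2))$. The Gibbs variational inequality gives
$$\mathbb E\Phi_{\ell+1}\le\mathrm{KL}(\pi|p_0)+\eta TL^2\,\mathbb E_\pi\|\theta-\theta_0\|^2\le\tfrac12\|\theta_0\|^2+\tfrac d2\log(TL^2)+d\le17AD.$$
Therefore $\ell\le544AD\beta^2\Gamma(\epsilon)/\eta\le CB^3\Gamma(\epsilon)$. The last assertion follows by truncating any longer sequence. ∎

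**Remark.** H 3 is a real restriction, since it ranges over designs that the agent may never use. Theorem 4 shows where it fails. Suppose one parameter in $\Theta$ predicts $0$ at $K$ inputs, and for each of these inputs another parameter in $\Theta$ predicts $1$ there and $0$ at the rest. Then H 3(0) forces $\tau L^2\ge c\min(K,T)/B^5$, however the class is parameterized.

### 3.2 Regret bounds

Put
$$\Psi_0(n)=B^{5/2}(\tau L^2)^{1/4}n^{3/4},\qquad\Psi_1(n)=B^{7/2}\sqrt{\tau n}.$$

**Theorem 5.** *Under H 1, H 2 and H 3($\alpha$), Algorithm 1 with the parameters (2) satisfies*
$$\mathrm{CREG}\le C\,\Psi_\alpha(T).$$
*It performs $TJ^2$ maximizations over actions. Apart from these, its data complexity is $O(T^2JN)$, which is polynomial in $d,T,L,L'$.*

*Proof.* If $B\tau>T$, then $\Psi_\alpha(T)\ge T$ and the regret bound is trivial. Assume $B\tau\le T$.

(A) **One round.** The first $t-1$ rounds form a design, which can then name the optimal input of round $t$. Apply Theorem 3, and call the round successful if (i) and (ii) hold. Unsuccessful rounds contribute at most $22$ to the regret in total.

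Let $w_t=\max_j|g(\theta_j,z_t)-f(z_t)|$. In a successful round,
$$\max_af(x_t,a)\le\overline g(z_t)+\beta W(z_t)+\epsilon_T\le f(z_t)+(1+2\beta)w_t+\epsilon_T.$$
Since $|f|\le1$, the regret of the round is at most $(1+2\beta)(1\wedge w_t)+\epsilon_T$.

(B) **Counting large errors.** Fix $\epsilon\in(0,1]$. We claim that at most $2B\mathsf e(\epsilon)/\epsilon^2$ rounds satisfy both (i) and $w_t>\epsilon$. If $\mathsf e(\epsilon)+1>\epsilon^2T$, this number exceeds $T$ and the claim is clear.

Otherwise, distribute these rounds, in order, among $\lfloor B/\epsilon^2\rfloor+1$ lists. By (i), the member attaining $w_t$ has total squared error at most $B$ on earlier inputs. Its squared error on some list is therefore at most $\epsilon^2$, and we append $z_t$ to that list. Each list is $\epsilon$-independent at $\theta_*$, so Theorem 4 bounds its length by $\mathsf e(\epsilon)$. This proves the claim.

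(C) **Summation.** For any collection of at most $n\le T$ rounds satisfying (i),
$$\sum_t1\wedge w_t\le\int_0^1\min\{n,2B\mathsf e(\epsilon)/\epsilon^2\}\,\mathrm d\epsilon\le C\Psi_\alpha(n)/B.\tag{4}$$
Combine this with (A) and $T\epsilon_T=\sqrt{5BT}$.

Finally, each round runs $J$ chains of at most $N$ steps, and each step passes once through the data. ∎

The same argument applies to control. Consider $n$ episodes of length $H$, with states in $\mathbb R^{d_s}$ and a known reward $\mathsf r(s,a)\in[0,1]$. Coordinate $i$ of the next state is $g(\theta_*,(s,a,i))$ plus independent standard Gaussian noise. The inputs are thus $z=(s,a,i)$, and $T=nd_sH$.

Before each episode, draw an ensemble from all past data. Let $\hat P$ be the transition kernel of $\theta_1$, and set
$$b(s,a)=H\min\Big\{1,(1+\beta)\sum_iW(s,a,i)\Big\}.$$
A planning oracle solves
$$\hat v_{H+1}=0,\qquad\hat v_l(s)=H\wedge\max_a(\mathsf r+b+\hat P\hat v_{l+1})(s,a),$$
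and the agent plays the maximizing actions.

**Corollary 6.** *If $\|\theta_*\|\le1$ and H 2 and H 3($\alpha$) hold, the expected regret of this agent over $n$ episodes is at most $Cd_sH^2\Psi_\alpha(n)$. Apart from planning, its data complexity is polynomial in $d,T,L,L'$.*

The proof is in Section A.2.

### 3.3 Models that satisfy the fitting hypothesis

**Proposition 7.**

*(a) (Fast mixing) Assume H 2 and let $\tau_P\ge1$. Suppose that for every $\theta^\circ$ with $\|\theta^\circ\|^2\le320D$ and every design, with probability at least $1-1/(2T)$,*
$$\mathrm{Var}_{\mu_S}(u)\le\tau_P\int\|\nabla u\|^2_{\mathsf G_S^{-\alpha}}\mathrm d\mu_S\quad\text{for all }u\in H^1(\mu_S).$$
*Then H 3($\alpha$) holds with $A=10$ and $\tau=2\tau_P$.*

*(b) (Generalized linear models) Let $\eta=1/4$ and $g(\theta,z)=\sigma(\langle\theta,\varphi(z)\rangle)$ with $\|\varphi\|\le1$. Suppose $\sigma$ is $C^2$, with $1/\kappa\le\sigma'\le1$, $|\sigma(x)|\le1\vee|x|$ and $(1+|\sigma|)|\sigma''|\le L'$. Then H 3(1) holds with $A=C\kappa^4\log(2\kappa)$ and $\tau=1$.*

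*(c) (Slow mixing) Let $\eta=1/4$, $d=1$ and $g(\theta,z)=z(\sqrt{1+\theta^2}-1)$ for $z\in[-1,1]$. Then H 3(0) holds with $A=1$ and $\tau=C\log T$. Yet for $\theta_*=1$ and large $T$, the posterior after $T$ observations at $z=1$ has Poincaré constant at least $e^{cT}$, with probability at least $1-1/T$.*

The proof is in Section A.3. By (a), a bounded Poincaré constant over all designs is enough for sublinear regret on arbitrary action sets. In (b), the squared loss need not be convex and the features may be arbitrarily ill-conditioned.

### 3.4 Optimality of the exponent

**Theorem 8.** *Let $1\le L\le\sqrt T$ and $\eta=1/(8\log T)$. There is a model with $d=2$ and a single context that satisfies H 2 with constants $L$ and $L'=CT$, and H 3(0) with $A=1$ and $\tau=C\log T$, for which the following holds. For every algorithm, some instance satisfying H 1 has*
$$\mathrm{CREG}\ge cL^{1/2}T^{3/4}.$$

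The proof is in Section A.4. Here $B=O(\log^2T)$, so Theorem 5 with $\alpha=0$ is tight up to logarithms. Taking $L=\sqrt T$ shows that regret can be linear once $\tau L^2$ reaches order $T\log T$.

The example explains the exponent. The unit disc holds about $\Delta^{-2}$ disjoint Lipschitz bumps of height $\Delta$. A planar diffusion finds any given bump in time $O(\log(1/\Delta))$, whereas a bandit algorithm must test them one by one. Theorem 4 says that higher dimensions add only a polynomial factor to this count.

## 4 Conclusion

For smooth, well-specified models with Gaussian noise, the ability of Langevin dynamics to fit data from every design is enough for exploration. It bounds the eluder dimension and makes unmixed chains usable as error bars. The dependence of the regret on $T$ and $\tau L^2$ is sharp up to logarithms.

Two limitations remain. We have not determined the optimal power of $d$. And the data complexity is a polynomial of high degree, so the parameters (2) establish tractability and are not meant for practice.

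## A Postponed Proofs

### A.1 Technical lemmas

**Lemma 9.** *Let $k(v,z)$ satisfy $\|\nabla_vk\|\le LL'(1+\|v\|)$, and let $a\in(0,1/2]$. For every design, with probability at least $1-1/(4T)$, all $v\in\mathbb R^d$ satisfy*
$$\Big|\sum_s\xi_sk(v,z_s)\Big|\le a\Big(\sum_sk(v,z_s)^2+\|v\|^2\Big)+\frac{Cd}a\log\frac{dTLL'}a.$$

*Proof.* Consider the lattice $\varepsilon\mathbb Z^d$ with $\varepsilon=a/(8dLL'T^2)$. Give its points $v'$ probabilities proportional to $\exp(-a^2\|v'\|^2/4)$. The normalizing constant is at most $(1+2\sqrt\pi/(a\varepsilon))^d$.

For each $v'$ and each sign, $\exp(\pm a\sum\xi_sk-\frac{a^2}2\sum k^2)$ has mean at most one, by optional stopping. Markov's inequality and a weighted union bound show that, with probability at least $1-1/(8T)$, every lattice point satisfies
$$\Big|\sum_s\xi_sk(v',z_s)\Big|\le\frac a2\sum_sk(v',z_s)^2+\frac a4\|v'\|^2+\frac{Cd}a\log\frac{dTLL'}a.$$
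Also $\max_s|\xi_s|\le T$ with probability at least $1-1/(8T)$.

Given $v$, let $v'$ be a nearest lattice point. Then $|k(v,z)-k(v',z)|\le a(2+\|v\|)/(8T^2)$. It follows that the left sides at $v$ and $v'$ differ by at most $a\|v\|^2/8+1$, and that
$$\frac a2\sum_sk(v',z_s)^2\le a\sum_sk(v,z_s)^2+\frac a8\|v\|^2+1,\qquad\frac a4\|v'\|^2\le\frac a2\|v\|^2+1.$$
Adding these bounds proves the lemma. ∎

**Lemma 10.** *Under H 2, for every $\theta^\circ$ and every design, $S$ is regular with probability at least $1-1/(4T)$.*

*Proof.* Up to an additive constant, $U_S=R+\Xi$, where
$$\Xi(\theta)=-2\eta\sum_s\xi_s(g(\theta,z_s)-g(\theta^\circ,z_s)).$$
Lemma 9 with $a=1/4$ gives $|\Xi|\le R/2+D/2$ when $C_0$ is large. Thus $\min(R+\Xi)\ge-D/2$. Evaluating at $\theta^\circ$ gives $\min(R+\Xi)\le\|\theta^\circ\|^2/2$. Both sides of (3) follow. ∎

**Lemma 11.** *Assume H 2. If $S$ has at most $T$ observations, all with $|r|\le T$, then $\mathrm{FI}(\nu_S|\mu_S)\le\delta$, and the Lebesgue density of $\nu_S$ is at most $\gamma^{-d/2}$.*

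*Proof.* We use the main theorem of Balasubramanian et al. (2022). If $\nabla U_S$ is $\Lambda$-Lipschitz and $\gamma<1/(6\Lambda)$, then the time-averaged law of interpolated LMC started from $p_0$, which is $\nu_S$, satisfies
$$\mathrm{FI}(\nu_S|\mu_S)\le\frac{2\,\mathrm{KL}(p_0|\mu_S)}{N\gamma}+8\Lambda^2d\gamma.$$
By H 2, $\|\nabla^2U_S\|\le1+2\eta T(L^2+TL')\le\Lambda$. Moreover,
$$\mathrm{KL}(p_0|\mu_S)\le\eta\,\mathbb E_{p_0}\sum_S(g-r)^2\le dT^3.$$
With the choices (2), each of the two terms is at most $\delta/2$.

Every $\vartheta_k$ has density at most $(4\pi\gamma)^{-d/2}$. For $s\le\gamma$, the map $\theta\mapsto\theta-s\nabla U_S(\theta)$ is a diffeomorphism with Jacobian determinant at least $(5/6)^d$. Adding independent noise and averaging cannot increase the supremum of a density. This gives the second claim. ∎

**Lemma 12.** *In the setting of Lemma 11, suppose that $S$ is good for $\theta^\circ=\theta_*$, that $\|\theta_*\|\le1$, and that $\tau\le T$. Then $\nu_S(R>16AD)\le2/(JT)$.*

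*Proof.* Let $Z=\int e^{-\bar U_S}$ and $\rho=\mathrm d\nu_S/\mathrm d\mu_S$. Since $D^\circ\le2D$, Lemma 11 gives
$$\rho\le\rho_0:=Z\gamma^{-d/2}e^{2AD}\quad\text{on }\{\bar U_S\le AD^\circ\}.$$
Hence (1) applies to $u=(\sqrt\rho-\sqrt{\rho_0})_+$, and yields $\int u^2\mathrm d\mu_S\le\tau\delta/4$.

We have $\rho\le2\rho_0+2u^2$ everywhere. On $\{R>16AD\}$, (3) gives $\bar U_S\ge4AD-D+\|\theta\|^2/8$. Therefore
$$\nu_S(R>16AD)\le2(8\pi/\gamma)^{d/2}e^{-D}+\tau\delta/2.$$
Both $J$ and $1/\gamma$ are polynomial in $d,T,L,L'$ and do not depend on $C_0$. For large $C_0$, each term is at most $1/(JT)$. ∎

We also use Hardy's inequality in the form of Muckenhoupt (1972). If $\omega$ is a positive weight on $(t_0,t_1)$ and $u$ is locally absolutely continuous with $u(t_0)=0$, then
$$\int u^2\omega\le4\sup_t\Big(\int_t^{t_1}\omega\Big)\Big(\int_{t_0}^t\omega^{-1}\Big)\int(u')^2\omega.\tag{5}$$
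The same holds with the interval reversed.

### A.2 Proof of Corollary 6

As before, we may assume $B\tau\le T$. Let $P$ be the true kernel, and put
$$e(s,a)=H\min\Big\{1,\sum_i|g(\theta_1,(s,a,i))-g(\theta_*,(s,a,i))|\Big\}.$$
The total variation distance between two Gaussians with identity covariance is at most the $\ell_1$ distance between their means. Since $0\le\hat v_l\le H$, this gives $|(\hat P-P)\hat v_l|\le e$.

Let $v_l^*$ be the optimal value and $a^*$ an optimal action at $(l,s)$. The recursion for $\hat v$ gives
$$(v_l^*-\hat v_l)_+(s)\le(e-b)_+(s,a^*)+P(v^*_{l+1}-\hat v_{l+1})_+(s,a^*).$$
A design can simulate an optimal trajectory with its own randomness. So Theorem 3 applies to each input on such a trajectory, and gives $\mathbb E(e-b)_+\le Hd_s(\epsilon_T+11/T)$ at each stage. The expected sum of $v_1^*-\hat v_1$ over episodes is therefore at most $Cd_sH^2\sqrt{Bn}$.

Next let $v_l$ be the value of the policy played. At the actions of this policy,
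$$\hat v_l-v_l\le b+e+P(\hat v_{l+1}-v_{l+1}).$$
Moreover $b+e\le H(3+2\beta)\sum_i1\wedge w(s,a,i)$, where $w$ is the largest error of an ensemble member.

For each stage and coordinate, apply (4) to the episodes in which (i) holds. The total is at most $Cd_sH^2\Psi_\alpha(n)$. The other episodes contribute at most $22H^2$ in expectation. The data complexity is counted as in Theorem 5. ∎

### A.3 Proof of Proposition 7

Throughout, we work on the event that $S$ is regular.

**(a)** On the ball of radius $1/(LT)$ around $\theta^\circ$, (3) gives $\bar U_S\le2D^\circ$. This ball has volume at least $e^{-D}$, so
$$\int e^{-\bar U_S}\ge e^{-3D^\circ}.\tag{6}$$
The lower bound in (3) gives
$$\int_{\{\bar U_S>10D^\circ\}}e^{-\bar U_S}\le e^{-5D^\circ}\int e^{-\bar U_S/2}\le e^{-5D^\circ+D^\circ/4}(8\pi)^{d/2}.$$
Thus $\mu_S(\bar U_S>10D^\circ)\le1/2$. If $u$ vanishes off this set, the Cauchy–Schwarz inequality gives $\int u^2\mathrm d\mu_S\le2\mathrm{Var}_{\mu_S}(u)$, and (1) follows.

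**(b)** We use a drift argument in the manner of Bakry et al. (2008). Put $v=\theta-\theta^\circ$ and $\varphi_s=\varphi(z_s)$, and define
$$\Sigma=I+\sum_s\varphi_s\varphi_s^\top\succeq\mathsf G_S,\qquad k_s=\sigma'(\langle\theta,\varphi_s\rangle)\langle\varphi_s,v\rangle.$$
The slope bounds give
$$\langle\nabla U_S,v\rangle\ge\frac{\|v\|_\Sigma^2}{2\kappa^2}-\frac12\sum_s\xi_sk_s-\frac12\|\theta^\circ\|^2.$$
Apply Lemma 9 with $a=1/(2\kappa^2)$. Outside a further event of probability $1/(4T)$, for all $\theta$,
$$\langle\nabla U_S,v\rangle-d\ge\frac{\|v\|_\Sigma^2}{4\kappa^2}-C_1\kappa^2\log(2\kappa)D^\circ,$$
where $C_1$ is an absolute constant. For compactly supported $u$, integration by parts gives
$$\int u^2(\langle\nabla U_S,v\rangle-d)\,\mathrm d\mu_S=2\int u\langle\nabla u,v\rangle\mathrm d\mu_S\le\int\Big(\frac{u^2\|v\|_\Sigma^2}{8\kappa^2}+8\kappa^2\|\nabla u\|_{\Sigma^{-1}}^2\Big)\mathrm d\mu_S.$$

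Since $R\le\|v\|_\Sigma^2+\|\theta^\circ\|^2$, (3) implies $\|v\|_\Sigma^2\ge(2A/3-1)D^\circ$ wherever $\bar U_S>AD^\circ$. Take $A=C\kappa^4\log(2\kappa)$ with $C$ large. On that set,
$$\frac{\|v\|_\Sigma^2}{8\kappa^2}-C_1\kappa^2\log(2\kappa)D^\circ\ge8\kappa^2.$$
As $\Sigma^{-1}\preceq\mathsf G_S^{-1}$, this proves (1) with $\alpha=\tau=1$. Smooth cutoffs remove the assumption of compact support.

**(c)** Here $L=L'=1$, so $D=O(\log T)$. With $\phi=\sqrt{1+\theta^2}$, we can write $U_S=a(\phi-\phi_0)^2+\text{const}$ for some $a\ge1/2$ and $\phi_0\in\mathbb R$.

Let $t_0$ minimize $U_S$ on $[0,\infty)$. Then $U_S$ decreases on $[0,t_0]$, increases afterwards, and satisfies $U_S'\ge1/4$ beyond $t_0+1$. By (3), $t_0^2\le2D^\circ\le66D$. Every admissible $u$ vanishes at $\pm t_0$. For $\omega=e^{-U_S}$, the supremum in (5) is at most $t_0^2$ on $[0,t_0]$ and at most $25$ on $[t_0,\infty)$. By symmetry, H 3(0) holds with $\tau=CD$.

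Now take $\theta_*=1$ and $T$ observations at $z=1$. On $[-\frac12,\frac12]$ we have $R\ge cT$. By (3) and (6), this interval has posterior mass at most $e^{-cT+CD}$. The posterior is even, so the test function $\max(-1,\min(1,2\theta))$ gives the stated bound on the Poincaré constant. ∎

### A.4 Proof of Theorem 8

(A) **The model.** We use the bump construction familiar from Lipschitz bandits (Kleinberg, Slivkins and Upfal 2008), placed in parameter space. Let $K=\lfloor L\sqrt T\rfloor$ and $r=c/\sqrt K$. Choose centres $c_1,\dots,c_K$ whose discs of radius $2r$ are disjoint and contained in the unit disc.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. The actions are $1,\dots,K$, and
$$g(\theta,j)=\Delta\,\chi(\|\theta-c_j\|/r),\qquad\Delta=c'\sqrt{K/T}.$$
For a small absolute constant $c'\le1/2$, H 2 holds with the stated constants.

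(B) **Regret.** When all means are zero, some action $j$ is played at most $T/K$ times in expectation. Take $\theta_*=c_j$, so that action $j$ has mean $\Delta$ and the others have mean zero. The divergence between the two laws of the history is at most $\Delta^2T/(2K)\le1/8$.

By Pinsker's inequality, action $j$ is played at most $T/K+T/4\le3T/4$ times in expectation under $\theta_*$. Hence
$$\mathrm{CREG}\ge\Delta T/4\ge cL^{1/2}T^{3/4}.$$
It remains to verify H 3(0).

(C) **The shape of the posterior.** Fix any $\theta^\circ$ and any design, and let $f_j=g(\theta^\circ,j)$. After relabelling, $f_j=0$ for $j\ge2$. Choose $r_0\in[r/2,r]$ with $\Delta\chi(r_0/r)=f_1$.

Let $n_j$ and $y_j$ be the number and the average of the rewards of action $j$. Put $V_j(x)=\eta n_j(x-y_j)^2$, with $V_j=0$ if $n_j=0$. A union bound over $j\le K\le T$ and $n_j\le2T$ shows that $V_j(f_j)\le1$ for all $j$, except with probability $4T^2e^{-1/(2\eta)}\le1/T$.

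On this event, $(V_j-1)_+$ is convex and vanishes at $f_j$. Define
$$\rho_j(\theta)=\exp\big(-(V_j(g(\theta,j))-1)_+\big),\qquad w_1=e^{-\|\theta\|^2/2}\rho_1,\qquad w=w_1\prod_{j\ge2}\rho_j.$$
At most one bump is active at any point, so $U_S+\log w$ is within $1$ of a constant. It therefore suffices to prove (1) for the weight $w$.

On the circle $\|\theta-c_1\|=r_0$ we have $-\log w\le1/2$, while $-\log w\ge0$ everywhere. Hence $\bar U_S\le5/2<D$ on this circle, and every admissible $u$ vanishes near it.

The function $\rho_1$ is radial about $c_1$, is nonincreasing as one moves away from the circle in either direction, and is constant beyond radius $r$. For $j\ge2$, the function $\rho_j$ is radially nondecreasing about $c_j$, and equals $1$ outside the disc $\mathsf B_j$ of radius $r$ about $c_j$.

(D) **The weight $w_1$.** On a ray from $c_1$, the weight in polar coordinates is proportional to
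$$\omega(s)=s\,e^{-(s+a)^2/2}\rho_1(s),\qquad|a|\le1.$$
On $(0,r_0)$, monotonicity bounds the supremum in the reversed form of (5) by $Cr^2$. On $(r_0,\infty)$, the factor $\rho_1$ is nonincreasing, so dropping it can only increase the supremum. That supremum is thus at most
$$\sup_{t>r_0}\int_t^\infty se^{-(s+a)^2/2}\mathrm ds\int_{r_0}^t\frac{e^{(s+a)^2/2}}s\mathrm ds\le C\log(1/r).$$
Integrating over rays, every $\tilde u$ that vanishes near the circle satisfies
$$\int\tilde u^2w_1\le C\log T\int\|\nabla\tilde u\|^2w_1.\tag{7}$$

(E) **The other bumps.** For $j\ge2$, let $\mathsf A_j$ be the annulus $r<\|\theta-c_j\|<2r$. Subtract from $u$ its mean on $\mathsf A_j$, apply a Sobolev extension operator from $\mathsf A_j$ to $\mathsf B_j$, and add the mean back. This gives a function $\tilde u$ equal to $u$ outside $\bigcup_{j\ge2}\mathsf B_j$. By the Poincaré inequality on an annulus,
$$\int_{\mathsf B_j}\|\nabla\tilde u\|^2\le C\int_{\mathsf A_j}\|\nabla u\|^2,$$
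and by scaling $C$ does not depend on $r$.

The weight $w_1$ varies by at most a constant factor on $\mathsf A_j\cup\mathsf B_j$, and it equals $w$ outside $\bigcup_{j\ge2}\mathsf B_j$. So (7) yields
$$\int_{\mathbb R^2\setminus\bigcup_{j\ge2}\mathsf B_j}u^2w\le C\log T\int\|\nabla u\|^2w.\tag{8}$$

Finally, along a ray from $c_j$, for $s<r<s'<2r$,
$$u(s)^2\le2u(s')^2+4r\int_s^{2r}(u')^2.$$
Multiply by the nondecreasing weight $s\rho_j(s)$, average over $s'$, and integrate over $s$ and the angle. This gives
$$\int_{\mathsf B_j}u^2w\le C\int_{\mathsf A_j}u^2w+Cr^2\int_{\mathsf A_j\cup\mathsf B_j}\|\nabla u\|^2w.$$
Summing over $j\ge2$ and using (8) proves (1) with $\tau=C\log T$. ∎
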